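# Polynomial approximation kernels on the hypercube for general reference measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether non-negative polynomial approximation kernels survive when the Chebyshev measure on $[-1,1]^n$ is multiplied by a smooth positive weight. In one variable they do: every such weight admits kernels of degree $r$ and resolution $O(1/r)$. In two or more variables, resolution $o(r^{-1/2})$ forces a rigid form on the weight. Moreover, there are analytic weights, uniformly as close to $1$ as desired, for which the resolution cannot tend to zero at all.

## 1 Introduction

Truncated orthogonal expansions are commonly damped so that non-negative functions have non-negative approximations. Let $\mu$ be a finite measure on $\mathbf K=[-1,1]^n$. We call a kernel $K$ *admissible of degree $r$* if it has the following properties.

- **P1.** $K(\mathbf x,\mathbf y)=\sum_{|\alpha|\le r}g_\alpha p_\alpha(\mathbf x)p_\alpha(\mathbf y)$, for some real $g_\alpha$ and some $\mu$-orthonormal polynomials with $\deg p_\alpha=|\alpha|$.
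- **P2.** $K\ge0$ on $\mathbf K\times\mathbf K$.
- **P3.** $\int K(\mathbf x,\mathbf y)\,d\mu(\mathbf y)=1$ for all $\mathbf x$.

The orthonormal system may depend on the kernel. Put $\mathcal Kf=\int K(\cdot,\mathbf y)f(\mathbf y)\,d\mu(\mathbf y)$. By the spectral theorem, P1 holds exactly when $K$ is a symmetric polynomial kernel of degree at most $r$ in $\mathbf x$ and $\mathcal K$ never raises the degree of a polynomial. The *resolution* $\sigma(K)$ is given by
$$\sigma(K)^2=\iint\|\mathbf x-\mathbf y\|^2K\,d\mu\,d\mu=2\sum_{k=1}^n\langle x_k-\mathcal Kx_k,x_k\rangle_\mu. \tag{1}$$

Kirschner and de Klerk [9] define these kernels and their resolution for arbitrary $\mu$. They then fix the Chebyshev measure and obtain resolution $O(1/r)$. Our aim is to find out how much depends on that choice.

### Outline and contributions

In Section 2 we construct kernels of resolution $O(1/r)$ for all smooth positive univariate weights and for some multivariate ones. In Section 3 we attach a regularized trace to any sequence of kernels whose resolution tends to zero. We use it in Section 4 to show that a generic multivariate weight cannot improve on the rate of the Fejér kernel. In Section 5 we construct weights with no convergent sequence of admissible kernels.

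### 1.1 Prior and related work

The univariate Chebyshev theory is surveyed in [14]. The closest earlier result is due to Raikov and Beltukov [11]. They find the minimum resolution kernels for Jacobi measures in the range of Gasper's positive product formula [7]. Chen [4] advocates adapting the reference measure to the problem at hand. Kernels of the form P1 for classical measures also underlie the convergence rates for sum-of-squares hierarchies in [10, 12].

Describing all $g_\alpha$ that give a non-negative kernel is known as the Lancaster, or Markov sequence, problem; see [1, 8]. Its standard tool is a positive product formula, which also yields summability kernels [5]. No such formula is available for general weights. Bakry, Orevkov and Zani [2] study the related question of which measures admit diffusion operators with polynomial eigenfunctions. Their condition concerns differential operators, whereas ours concerns integral operators. We know of no earlier result like Theorems 2 and 3 below.

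We borrow Szegő's factorization and asymptotics [13]. The rotated product weights in Theorem 1 are of the type studied by Xu [15]. The auxiliary polynomial $\omega$ in Section 5 is of the bivariate Bernstein–Szegő type studied in [6].

### 1.2 Notation

Let $\mu_0$ be the product of the measures $dx_k/(\pi\sqrt{1-x_k^2})$. A *weight* is a strictly positive $w\in C^\infty(\mathbf K)$, and from now on $d\mu=w\,d\mu_0$. We write $\sigma_r(w)$ for the infimum of $\sigma(K)$ over admissible kernels of degree $r$. The circle is $\mathbb T=\mathbb R/2\pi\mathbb Z$, represented by $[-\pi,\pi]$. Constants $c,C>0$ may depend on $w$ but not on $r$.

### 1.3 Chebyshev polynomials

We set $x_k=\cos\theta_k$ and $T_\alpha(\mathbf x)=\prod_k\cos(\alpha_k\theta_k)$. For $n=1$ and $w=1$, the minimum resolution coefficients are [9, 14]
$$g^{\rm KPM}_{k}=\frac{(r+2-k)\cos\frac{\pi k}{r+2}+\cot\frac{\pi}{r+2}\sin\frac{\pi k}{r+2}}{r+2},\qquad 0\le k\le r. \tag{2}$$
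They satisfy $1+2\sum_{k=1}^r g_k^{\rm KPM}\cos kt\ge0$. For comparison, the Fejér kernel has resolution $(r+1)^{-1/2}$.

### 1.4 Main results

**Theorem 1.** *For every weight $w$ on $[-1,1]$ there are $a,b>0$ such that, for all large $r$, the coefficients*
$$g_0=1,\qquad g_k=\Big(1-\frac ar-\frac b{r^2}\Big)g_k^{\rm KPM}+\frac ar\Big(1-\frac kr\Big)^2\quad(1\le k\le r) \tag{3}$$
*define an admissible kernel. Moreover $\sigma_r(w)=\Theta(1/r)$.*

*The same rate holds on $[-1,1]^n$ for every product, over disjoint sets of variables, of factors $v(x_k)$ and $v(\cos(\theta_j+\theta_k))\,v(\cos(\theta_j-\theta_k))$. Each factor may have its own univariate weight $v$.*

**Theorem 2.** *Let $n\ge2$. If $\liminf_{r\to\infty} r\,\sigma_r(w)^2=0$, then*
$$\log w=\sum_k f_k(x_k)+\sum_{j<k}\sum_{l\ge1}c_{jkl}\,T_l(x_j)T_l(x_k) \tag{4}$$
*for some functions $f_k$ and constants $c_{jkl}$. Every other weight satisfies $\sigma_r(w)\ge c\,r^{-1/2}$.*

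The weights violating (4) form an open dense set. An example is $1+\varepsilon x_1x_2$ with $0<|\varepsilon|<1$, whose logarithm has a negative coefficient at $T_4(x_1)T_2(x_2)$. By Theorem 1, the second sum in (4) cannot be dropped.

**Theorem 3.** *Let $n\ge2$ and $\varepsilon>0$. There is a weight $w$ such that $1/w$ is a polynomial, $|w-1|<\varepsilon$ on $\mathbf K$, and*
$$\inf_r\sigma_r(w)>0.$$

By (1), for such a weight no sequence of admissible kernels converges even on the linear polynomials.

## 2 The kernel polynomial method for smooth weights

### 2.1 Trigonometric polynomials

Let $n=1$ and $W(\theta)=w(\cos\theta)$. Let $S_k$ be the reproducing kernel of the trigonometric polynomials of degree at most $k$ in $L^2(W\,d\theta/2\pi)$. For a finitely supported real sequence $g$ with $g_0=1$, put
$$c_k=g_k-g_{k+1},\qquad H_g=\sum_{k\ge0} c_kS_k,\qquad \Phi_g(t)=1+2\sum_{k\ge1}g_k\cos kt.$$
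Since $W$ is even,
$$\tfrac12\big(H_g(\theta,\phi)+H_g(\theta,-\phi)\big)=\sum_k g_kp_k(\cos\theta)p_k(\cos\phi).$$
It therefore suffices to make $H_g$ non-negative.

**Lemma 1.** *With $t=\theta-\phi$ and $C$ depending only on $w$,*
$$\sqrt{W(\theta)W(\phi)}\,H_g(\theta,\phi)\ge\Phi_g(t)-C\Big|\sum_k c_ke^{ikt}\Big|-C\sum_k\frac{|c_k|}{(k+1)^3}.$$

*Proof.* Let $D$ be the outer function with $|D|^2=W$ and $D(0)>0$. On the circle $D=\sqrt W e^{i\gamma}$, with $\gamma$ smooth and periodic. Let $\varphi_l$ be the orthonormal polynomials on the circle, and put $\varphi_l^*=z^l\overline{\varphi_l}$ there.

A positive multiple of $\varphi_l^*$ reproduces the value at $0$ of polynomials of degree at most $l$ [13, Ch. XI]. So does $1/(D(0)D)$. Hence $\varphi_l^*$ is the normalized orthogonal projection of $1/D$ onto these polynomials. The Taylor coefficients of $1/D$ decay rapidly, so $\varphi_l^*-1/D=O(l^{-N})$ in $L^2$ for every $N$. Comparison with the Taylor polynomial of $1/D$ gives the same estimate in $C^1$.

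For $z=e^{i\theta}$, $u=e^{i\phi}$ and $l=2k+1$, the Christoffel–Darboux formula reads
$$S_k(\theta,\phi)=e^{-ikt}\,\frac{\varphi_l^*(z)\overline{\varphi_l^*(u)}-\varphi_l(z)\overline{\varphi_l(u)}}{1-e^{it}}.$$
Replacing $\varphi_l^*$ by $1/D$ changes the numerator by a function that vanishes at $t=0$ and has $C^1$ norm $O((k+1)^{-3})$. Thus, uniformly,
$$\sqrt{W(\theta)W(\phi)}\,S_k=\frac{\sin\big((k+\frac12)t+\gamma(\theta)-\gamma(\phi)\big)}{\sin(t/2)}+O((k+1)^{-3}).$$
Multiply by $c_k$, sum, and use $|e^{i(\gamma(\theta)-\gamma(\phi))}-1|\le C|\sin(t/2)|$. ∎

### 2.2 Constructing the kernels

*Proof of Theorem 1.* Let $|t|\le\pi$ and $B=(1+r^2t^2)^{-1}$. The sequence (3) is a convex combination of three sequences, which we treat in turn.

First take $g=g^{\rm KPM}$. As a function of $k\in[0,r+3]$, expression (2) has $j$th derivative $O(r^{-j})$ and vanishes at $r+1$ and $r+2$. Also $c_0=O(r^{-2})$. Hence $c_k=O((k+1)/r^2)$, and the second differences of $(c_k)$, extended by zero, have absolute sum $O(r^{-2})$. Summing by parts twice gives $|\sum c_ke^{ikt}|\le CB$. The lower bound in Lemma 1 is therefore at least $-C_1B$.

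Next take $g_k=(1-k/r)_+^2$. The Fourier transform of $(1-|u|)_+^2$ is $4(\tau-\sin\tau)/\tau^3\ge c/(1+\tau^2)$, so Poisson summation gives $\Phi_g\ge crB$. The $c_k$ decrease, sum to $1$, and are at most $2/r$. Thus $|\sum c_ke^{ikt}|\le C\sqrt B$. The lower bound is at least
$$crB-C\sqrt B-C/r\ge \tfrac c2rB-C_2/r.$$

Finally, $g=(1,0,0,\dots)$ gives a positive constant $H_g$. Choosing $a\ge2C_1/c$ and then $b$ large makes $H_g\ge0$ for (3). Since $1-g_1=O(r^{-2})$, equation (1) gives $\sigma_r(w)=O(1/r)$.

For a bivariate factor, substitute $\theta_1=u+u'$ and $\theta_2=u-u'$. The weight becomes $V(u)V(u')$ with $V(u)=v(\cos2u)$. Let $G$ be the finite group generated by
$$(u,u')\mapsto(u',u),\quad(-u,-u'),\quad(u+\pi,u'+\pi).$$
Polynomials of total degree at most $k$ correspond exactly to $G$-invariant trigonometric polynomials of degree at most $k$ in each of $u,u'$. Let $H_g\ge0$ be the kernel just constructed for $V$. Then $H_g\otimes H_g$ commutes with $G$, and averaging over $G$ in one argument gives an admissible kernel on the square. Since $V$ has period $\pi$, both $\cos u$ and $\sin u$ are orthogonal to constants. Hence $x_1$ and $x_2$ are eigenfunctions with eigenvalue $g_1^2=1-O(r^{-2})$.

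Products of admissible kernels in disjoint variables are admissible, and their degrees add. This proves all the upper bounds.

For the lower bound, let $w$ be any weight and $K$ admissible of degree $r$. Fix $\mathbf y$ and integrate out $x_2,\dots,x_n$ against $\mu_0$. The result is a non-negative trigonometric polynomial in $\theta_1$ with mean at least $1/\max w$. It is bounded by $2r+1$ times its mean. If $|y_1|\le\frac12$, at least half its mass therefore lies where $|x_1-y_1|\ge c/r$. Integrating in $\mathbf y$ gives $\sigma(K)\ge c'/r$. ∎

## 3 A trace for kernels of small resolution

Let $n\ge2$. We unfold the first variable and work on $X=\mathbb T\times[-1,1]^{n-1}$. Its points are $\xi=(s,\mathbf x')$ and $\eta=(t,\mathbf y')$, where $x_1=\cos s$ and $y_1=\cos t$. Let $m$ be the product of $ds/2\pi$ and the Chebyshev measure. Put
$$\check\xi=(-s,\mathbf x'),\qquad \check f(\xi)=f(\check\xi),\qquad \chi^\dagger(\xi,\eta)=\chi(\check\eta,\check\xi).$$
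For $\alpha=(\alpha_1,\alpha')\in\mathbb Z\times\mathbb N^{n-1}$ let $e_\alpha(\xi)=e^{i\alpha_1s}T_{\alpha'}(\mathbf x')$. Every smooth $\chi$ on $X^2$ has an expansion $\sum\hat\chi(\alpha,\beta)e_\alpha(\xi)e_\beta(\eta)$ with rapidly decaying coefficients. Let $\mathcal S$ consist of the smooth $\chi$ containing only terms with
$$\alpha_1+\beta_1+|\alpha'|>|\beta'|.$$

A *$w$-trace* is a sequence $\Lambda=(\Lambda_\nu)$ of linear functionals on $C^\infty(X^2)$ with the following properties. All limits are taken as $\nu\to\infty$ with $\chi$ fixed.

- **T1.** $\Lambda(\chi/w(\xi))\to0$ for $\chi\in\mathcal S$.
- **T2.** $\Lambda(\chi^\dagger)=\Lambda(\chi)$.
- **T3.** If $\chi$ vanishes whenever $s=t$, then $\Lambda(\chi)\to-i\int(\partial_t\chi)(\xi,\xi)\,w\,dm$.

By T3, in a function with a factor $y_k-x_k$, $k\ge2$, we may replace $t$ by $s$ at a cost $o(1)$.

**Lemma 2.** *Let $K_\nu$ be admissible of degree $r_\nu$, with $\sigma_\nu=\sigma(K_\nu)\to0$. Then there is a $w$-trace with two further properties.*

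- **T4.** *If $0\le\chi\le C\|\mathbf x'-\mathbf y'\|^2$, then $\liminf\operatorname{Re}\Lambda(\chi)\ge0$.*
- **T5.** *If $r_\nu\to\infty$, $r_\nu\sigma_\nu^2\to0$ and $|\chi|\le C\|\mathbf x'-\mathbf y'\|^2$, then $\Lambda(\chi)\to0$.*

*Proof.* We drop the index $\nu$. Let $d\varpi=K\,w(\xi)w(\eta)\,dm\,dm$ and $J=\lceil\sigma^{-1/4}\rceil$. Define
$$\Lambda(\chi)=2\sum_{j\ge J}a_j(\chi),\qquad a_j(\chi)=\int e^{ij(s-t)}\chi\,d\varpi.$$
The series converges by smoothness. Property T2 follows from the symmetry and evenness of $K$.

For T1, observe that
$$a_j\big(e_\alpha(\xi)e_\beta(\eta)/w(\xi)\big)=\int T_{(|\alpha_1+j|,\alpha')}\;\mathcal KT_{(|\beta_1-j|,\beta')}\,d\mu_0. \tag{5}$$
By P2 and P3 this has modulus at most $1$. By P1 it vanishes if
$$|\alpha_1+j|+|\alpha'|>\min\big(r,\ |\beta_1-j|+|\beta'|\big).$$
For a term allowed in $\mathcal S$, this happens whenever $j\ge\beta_1$. Thus, for $\chi\in\mathcal S$,
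$$|\Lambda(\chi/w(\xi))|\le2\sum|\hat\chi(\alpha,\beta)|(\beta_1-J)_+\to0.$$

For T3, write $\chi=(1-e^{i(s-t)})\chi_1$ with $\chi_1$ smooth, so that $\chi_1(\xi,\xi)=-i\partial_t\chi(\xi,\xi)$. The series telescopes to $2a_J(\chi_1)$. Put $\tilde t=\operatorname{sgn}(s)|t|$. Since $\varpi$ is even in $t$,
$$\Lambda(\chi)=\sum_\pm\int e^{iJ(s\mp\tilde t)}\chi_1\big(\xi,(\pm\tilde t,\mathbf y')\big)\,d\varpi.$$
We have $|s-\tilde t|\le C|x_1-y_1|^{1/2}$. Replacing $(\tilde t,\mathbf y')$ by $\xi$ therefore costs $O(J\sigma^{1/2})=o(1)$. What remains is
$$\int\big(\chi_1(\xi,\xi)+e^{2iJs}\chi_1(\xi,\check\xi)\big)w\,dm,$$
and the Riemann–Lebesgue lemma proves T3.

In T4 and T5 we have $|a_j|\le C\sigma^2$. If $\chi\ge0$, the $a_j$ are the Fourier coefficients of a smooth non-negative function, so $\sum_{j\in\mathbb Z}a_j\ge0$. Hence $\operatorname{Re}\Lambda(\chi)=\sum_{|j|\ge J}a_j\ge-CJ\sigma^2$, which proves T4.

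In T5 the terms with $j\le2r$ contribute $O(r\sigma^2)$. For $j>2r$, expand $w(\xi)\chi$ and use (5). A pair $(\alpha,\beta)$ contributes only if $|\alpha_1|>r$, and then for at most $2r+1\le3|\alpha_1|$ values of $j$. By rapid decay the total tends to zero. ∎

## 4 Comparison to the Fejér rate

*Proof of Theorem 2.* Choose kernels with $r_\nu\to\infty$ and $r_\nu\sigma_\nu^2\to0$, and let $\Lambda$ be their trace. For $k\ge2$ put
$$B_k(f)=\Lambda\big((y_k-x_k)(f/w)(\xi)\big).$$
By T3 and T5, replacing $(f/w)(\xi)$ by $(f/w)(\eta)$ costs $o(1)$. Hence T2 gives $B_k(\check f)=-B_k(f)+o(1)$. In particular, the part of $f$ that is even in $s$ contributes $o(1)$.

Suppose $\int f\sin s\,dm=0$. Then the odd part of $f$ is $f_+-\check f_+$, where $f_+$ contains only $e_\alpha$ with $\alpha_1\ge1$ and $\alpha_1+|\alpha'|\ge2$. Thus $(y_k-x_k)f_+(\xi)\in\mathcal S$, and T1 gives $B_k(f)\to0$. Consequently, for every smooth $f$,
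$$B_k(f)=b_k\int f\sin s\,dm+o(1),\qquad b_k:=2B_k(\sin s).$$
The numbers $b_k$ depend on $\nu$ and are not yet known to be bounded.

Now let $f$ be a finite combination of $e_\alpha$ with $|\alpha_1|<|\alpha'|$, and put $F=f/w$. Both $f(\xi)$ and $\check f(\xi)$ lie in $\mathcal S$. So $\Lambda(F(\xi))\to0$ and $\Lambda(F(\eta))\to0$, by T1 and T2. Write
$$F(\eta)-F(\xi)=\big[F(t,\mathbf y')-F(s,\mathbf y')\big]+\sum_{k\ge2}(y_k-x_k)\partial_{x_k}F(\xi)+O(\|\mathbf x'-\mathbf y'\|^2).$$
Apply $\Lambda$, using T3 on the bracket and T5 on the remainder. With $\ell=\log w$ we obtain
$$i\int f\,\partial_s\ell\,dm+\sum_{k\ge2}b_k\int(\partial_{x_k}f-f\,\partial_{x_k}\ell)\sin s\,dm\to0. \tag{6}$$

Take $f=\sin s\;T_l(x_k)$ with $l\ge3$ odd. Since $\int T_l'\,d\mu_0=l$ and $|f|\le1$, we get
$$l\,|b_k|\le C\big(1+\max_j|b_j|\big)+o(1),$$
with $C$ independent of $l$. As $k$ and $l$ are arbitrary, all $b_k$ tend to $0$.

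Now (6) gives $\int e_\alpha\,\partial_s\ell\,dm=0$ whenever $|\alpha_1|<|\alpha'|$. So $T_\alpha$ does not occur in $\ell$ if $0<\alpha_1<|\alpha'|$. The same argument applies to every coordinate. Hence, if $T_\alpha$ occurs, each non-zero entry of $\alpha$ is at least the sum of the others. Such an $\alpha$ has at most one non-zero entry, or exactly two, which are equal. This is (4). ∎

## 5 Weights without approximation kernels

We first find, for an auxiliary weight, a polynomial on which every trace tends to $-1$. We then modify the weight so that this polynomial can be replaced by a non-negative one, contradicting T4.

Let $n=2$ and write $x=x_2$, $y=y_2$. A prime now denotes $\partial_x$. Fix $0<\varepsilon<1$ and set
$$\zeta=\varepsilon\cos s,\qquad \Delta=1-\zeta^2,\qquad \omega=1-2\zeta T_2(x)+\zeta^2=(1+\zeta)^2-4\zeta x^2.$$
Then $\omega>0$, and the Poisson kernel expansion gives
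$$\Pi:=\Delta/\omega=1+2\sum_{l\ge1}\zeta^lT_{2l}(x). \tag{7}$$
In particular, $\Pi$ contains only $e_\alpha$ with $|\alpha_1|\le\alpha_2/2$.

The ring $\mathcal R=\mathbb C[e^{\pm is},x]$ has unique factorization. In it, $\omega$ is coprime to every non-zero element depending on only one variable. Indeed, $\zeta$ and $1+\zeta$ are coprime, and the coefficient of $e^{2is}$ in $\omega$ is a non-zero constant.

### 5.1 A division lemma

Call a linear functional $L$ on $\mathcal R$ *horizontal* if there is a $C$ such that $L(e_\alpha)=0$ whenever $\alpha_2>|\alpha_1|+C$. If $L$ is horizontal, so is $f\mapsto L(gf)$ for each $g\in\mathcal R$.

**Lemma 3.** *Let $L$ be horizontal and $F\in\mathcal R$. Suppose $L(\omega f)=\int Ff\,dm$ for all $f\in\mathcal R$. Then $\omega$ divides $F$. If $F=0$, then $L=0$.*

*Proof.* The partial sums $\Pi_N$ of (7) satisfy
$$\omega\Pi_N=\Delta+2\zeta^{N+2}T_{2N}-2\zeta^{N+1}T_{2N+2}.$$
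For fixed $f$ and large $N$, the functional $L$ annihilates $f$ times the last two terms. Letting $N\to\infty$ gives $L(\Delta f)=\int F\Pi f\,dm$. Every $e_\alpha$ occurring in $F\Pi$ thus satisfies both $\alpha_2\le|\alpha_1|+C$ and $|\alpha_1|\le\alpha_2/2+C$. There are finitely many such $\alpha$, so $F\Pi\in\mathcal R$. Hence $\omega$ divides $F\Delta$, and therefore $F$.

If $F=0$, then $L$ vanishes on the ideal $(\omega,\Delta)$. Modulo $\Delta$, every $e^{ijs}$ is a combination of those with $|j|\le2$. So for all large $l$ we have $L(e^{ijs}T_l)=0$ for every $j$. For $l\ge2$,
$$\omega T_l=(1+\zeta^2)T_l-\zeta T_{l+2}-\zeta T_{l-2}.$$
Since $\zeta$ is invertible modulo $\Delta$, downward induction on $l$ gives $L=0$. ∎

### 5.2 Existence of a certificate

**Proposition 1.** *There is $R\in\mathcal R[y]$ with $R(s,x,x)=\omega(s,x)$ such that every $(1/\omega)$-trace satisfies $\Lambda((x-y)^2R)\to-1$.*

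*Proof.* Let $\mathcal W\subset\mathbb C[e^{\pm is},e^{\pm it},x,y]\oplus\mathbb C$ be spanned by the following pairs:

- (a) $(\omega(\xi)\chi,0)$ and $(\omega(\eta)\chi^\dagger,0)$, for polynomials $\chi\in\mathcal S$;
- (b) $\big(\chi,\,-i\int\partial_t\chi(\xi,\xi)\,\omega^{-1}dm\big)$, for polynomials $\chi$ vanishing when $s=t$;
- (c) $((x-y)^3\psi,0)$, for $\psi\in\mathcal R[y]$.

Every pair $(\chi,c)$ in (a) or (b) satisfies $\Lambda(\chi)\to c$. It is therefore enough to show that $((x-y)^2\omega(\xi),-1)\in\mathcal W$, since we can then take $R=\omega-(x-y)\psi$.

Let $(\chi,c)\mapsto\lambda(\chi)-\kappa c$ be any linear functional vanishing on $\mathcal W$. By linear algebra, it suffices to prove that $\lambda((x-y)^2\omega(\xi))=0$ and $\kappa=0$.

For $k=0,1,2$ and $f\in\mathcal R$ define
$$A_k^+(f)=\lambda\big((y-x)^k(\omega f)(\xi)\big),\qquad A_k^-(f)=\lambda\big((y-x)^k(\omega f)(\eta)\big),$$
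and put $L_k=A_k^--A_k^+$. By (a), $A_k^\pm(e_\alpha)=0$ if $\pm\alpha_1+\alpha_2>k$. So $L_k$ is horizontal. Moreover, if $L_k=0$, then $A_k^+(f)=\int q_kf\,dm$ for some combination $q_k$ of the $e_\alpha$ with $|\alpha_1|+\alpha_2\le k$.

Taylor's formula, with (b) and (c), gives
$$\begin{aligned}
L_2(f)&=0,\\
L_1(f)&=\lambda\big((y-x)^2(\omega f)'\big),\\
L_0(f)&=-i\kappa\int\frac{\partial_s(\omega f)}\omega\,dm+\lambda\big((y-x)(\omega f)'\big)+\tfrac12\lambda\big((y-x)^2(\omega f)''\big),
\end{aligned}$$
where the derivatives are evaluated at $\xi$.

Put $\mathcal Df=\omega f'+2\omega'f$, so that $(\omega^2f)'=\omega\mathcal Df$. For $q,f\in\mathcal R$, the identity $\int((1-x^2)g'-xg)\,dm=0$ with $g=q\omega f$ yields
$$\int q\,\mathcal D\big((1-x^2)f\big)\,dm=\int\Big[(1-x^2)q\omega'-\omega\big((1-x^2)q'+xq\big)\Big]f\,dm. \tag{8}$$

Since $L_2=0$, we have $L_1(\omega f)=\int q_2\mathcal Df\,dm$. Apply Lemma 3 to $f\mapsto L_1((1-x^2)f)$, using (8). It shows that $\omega$ divides $(1-x^2)q_2\omega'$. As $\omega'=-8\zeta x$, it divides $q_2$. Degrees in $x$ force $q_2=\omega h(s)$. The coefficient of $x^2$ in $q_2$ is a constant, and it equals $-4\zeta h$. Since $\zeta$ is not a unit, $q_2=0$. Hence $\lambda((x-y)^2\omega(\xi))=0$, and the last part of Lemma 3 gives $L_1=0$.

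It follows that
$$L_0(\omega f)=-i\kappa\int(\partial_s\omega)f\,dm+\int q_1\mathcal Df\,dm,$$
because the remaining term is $\frac12L_1(\mathcal Df)=0$. As before, $\omega$ divides $q_1\omega'-i\kappa\,\partial_s\omega$. At $x=0$ this says that $(1+\zeta)^2$ divides $\kappa(1+\zeta)\sin s$. Since $0<\varepsilon<1$, the function $\sin s$ does not vanish at the complex zeros of $1+\zeta$. Therefore $\kappa=0$. ∎

We will also need to discard high frequencies.

**Lemma 4.** *Let $\Lambda$ be a $(1/\omega)$-trace and $\psi(x,y)$ a polynomial of degree at most $N-2$. Let $f(s)$ be smooth, with no frequencies in $[-N,N]$. Then $\Lambda\big(\Delta f(s)(x-y)^2\psi\big)\to0$.*

*Proof.* If $f$ has only frequencies above $N$, then $\Pi(\xi)f(s)(x-y)^2\psi\in\mathcal S$ by (7), and T1 applies. For the frequencies below $-N$, replace $s$ by $t$ using T3. Applying T2 then reduces to the first case. ∎

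### 5.3 Making the certificate non-negative

Let $z$ range over the unit circle, and let $\langle\cdot\rangle$ denote the mean over $z$.

**Lemma 5.** *There are a real polynomial $P(z,x)$ and a polynomial $\rho\in\mathcal R[y,z^{\pm1}]$ with the following properties for $|z|=1$, $s\in\mathbb T$ and $x,y\in[-1,1]$.*

1. *$e^{-\varepsilon}\le|P|\le e^\varepsilon$.*
2. *$P$ and $1/P$ are uniform limits of combinations of monomials $x^az^l$ with $0\le a\le l$.*
3. *$\rho>0$ and $\langle\rho E\rangle=R$, where $E=P(z,x)\overline{P(z,y)}$.*

*Proof.* Write $R=R_1+i(x-y)R_2$ with real-valued polynomials $R_1,R_2$. Since $R_1>0$ when $x=y$, we can choose $\delta,A>0$ with $A\delta>\pi/2$ and $|R_2|<AR_1$ for $|x-y|\le\delta$.

The Taylor polynomials of $\arctan z$ have uniformly bounded real parts on the circle, these being Fourier partial sums of a square wave. Their imaginary parts at $z=i$ tend to infinity. So a positive multiple $h=h_1z+\dots+h_kz^k$ of one of them satisfies $|\operatorname{Re}h|\le\varepsilon/2$ and $\operatorname{Im}h(i)\ge A+1$. Set
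$$P=\Big(1+\frac{xh(z)}d+\frac{z^{k+1}}{d^2}\Big)^d.$$
As $d\to\infty$, we have $\log P\to xh(z)$ uniformly, together with the $x$-derivative. For a large integer $d$, properties 1 and 2 hold, the latter by a geometric series. Also $\pm\partial_x\arg P(\pm i,x)\ge A$.

Write $E=\sum_lE^{(l)}z^l$ and $l_0=(k+1)d$. Direct expansion gives
$$E^{(\pm l_0)}=d^{-2d},\qquad E^{(l_0-1)}-E^{(1-l_0)}=d^{2-2d}(h_k-h_1/d^2)(x-y).$$
For large $d$ there are therefore real-valued trigonometric polynomials $u_1(z),u_2(z)$ with $\langle u_1E\rangle=1$ and $\langle u_2E\rangle=i(x-y)$. Write $E=E_1+i(x-y)E_2$ with real-valued polynomials $E_1,E_2$. The correction
$$\rho\mapsto\rho+\sum_{j=1}^2\big(R_j-\langle\rho E_j\rangle\big)u_j \tag{9}$$
turns any real-valued $\rho$ into an exact solution of $\langle\rho E_j\rangle=R_j$, $j=1,2$.

Fix $(s,x,y)$. We claim that $(R_1,R_2)$ is interior to the convex cone generated by the vectors $(E_1,E_2)(z)$. Note that $\arg E$ takes every value in $[-A|x-y|,A|x-y|]$.

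- If $|x-y|>\delta$, the cone is the whole plane.
- If $0<|x-y|\le\delta$, then $R\ne0$ and $|\arg R|<A|x-y|$.
- If $x=y$, then $E_1>0$, and $E_2/E_1=\partial_x\arg P$ takes every value in $[-A,A]$, while $|R_2|<AR_1$.

This proves the claim. The vectors $\langle\rho\,(E_1,E_2)\rangle$ with continuous $\rho(z)>0$ form a convex set whose closure contains the cone. That set thus contains $(R_1,R_2)$.

Applying (9) extends this positive solution to a neighbourhood of $(s,x,y)$. A partition of unity gives a global continuous positive solution. Approximate it uniformly by a real-valued polynomial and apply (9) once more. For a close enough approximation the result is positive. ∎

### 5.4 Construction of the weight

*Proof of Theorem 3.* Let $n=2$ first. Write $\rho=\sum_l\rho^{(l)}z^l$. Choose $N$ so that $N-2$ is at least the sum of the degrees of $\rho$ and $E$ in $(x,y)$.

For an integer $M\ge3N$, let $[\,\cdot\,]_M$ truncate a Fourier series in $s$ to frequencies of modulus at most $M/3$. Put
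$$P_M(s,x)=P(e^{iMs},x),\qquad E_M=P_M(s,x)\overline{P_M(s,y)},\qquad \rho_M=\Delta\sum_l[\rho^{(l)}/\Delta]_M\,e^{ilMs}.$$
The function $\rho_M$ is real. Its difference from $\rho|_{z=e^{iMs}}$ tends to zero uniformly as $M\to\infty$. Fix $M$ so large that $\rho_M>0$, and define
$$w=\frac1{\omega\,|P_M|^2}.$$
Since $P$ has real coefficients, $1/w$ is even in $s$. It is thus a positive polynomial in $x_1,x_2$. Also $w=1+O(\varepsilon)$ as $\varepsilon\to0$, with an absolute constant, which suffices after rescaling $\varepsilon$.

Suppose $\inf_r\sigma_r(w)=0$, and let $\Lambda$ be the $w$-trace from Lemma 2. We claim that
$$\Lambda^0(\chi)=\Lambda\big(\overline{P_M(\xi)}\,P_M(\eta)\,\chi\big)$$
is a $(1/\omega)$-trace. The multiplier is fixed by $\dagger$, which gives T2. On the diagonal it equals $1/(\omega w)$, which gives T3. For T1, note that
$$\Lambda^0(\omega(\xi)\chi)=\Lambda\Big(\frac1{w(\xi)}\cdot\frac{P_M(\eta)}{P_M(\xi)}\,\chi\Big).$$
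The class $\mathcal S$ is stable under multiplication by $x^ae^{ilMs}$ and $y^ae^{ilMt}$ for $0\le a\le l$. By property 2 of Lemma 5, it is stable under multiplication by $P_M(\eta)/P_M(\xi)$. This proves the claim.

Since $\sum_l\rho^{(l)}E^{(-l)}=R$, we have $[\rho_ME_M/\Delta]_M=[R/\Delta]_M$. Apply Lemma 4 to each monomial in $x,y$ of $\rho_ME_M-R$. With Proposition 1, this gives
$$\Lambda^0\big((x-y)^2\rho_ME_M\big)\to-1.$$
Insert the definition of $\Lambda^0$ and replace $t$ by $s$ using T3. We obtain
$$\Lambda\big((x-y)^2\rho_M\,|P_M(s,x)|^2|P_M(s,y)|^2\big)\to-1.$$
The argument of $\Lambda$ is non-negative and $O((x-y)^2)$. This contradicts T4.

For $n>2$, use the same function $w(x_1,x_2)$. Integrating an admissible kernel over $x_3,\dots,x_n,y_3,\dots,y_n$ against the Chebyshev measure gives an admissible bivariate kernel whose resolution is no larger. ∎

## 6 Concluding remarks

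The obstruction comes from asking $\mathcal K$ to be positive, self-adjoint and degree non-increasing at once. Any two of these can be had for every weight. Orthogonal projections give up positivity, the Chebyshev operators of [9] give up self-adjointness in $L^2(\mu)$, and operators of Bernstein–Durrmeyer type [3] give up the degree condition.

We have not characterized the weights with $\sigma_r(w)=O(1/r)$, as there is a gap between the sufficient condition of Theorem 1 and the necessary condition (4). Nor do we know whether the rate $r^{-1/2}$ is attained by some weight violating (4). Finally, the weights of Theorem 3 have large derivatives. It remains open whether $\sigma_r(w)\to0$ for all weights close to $1$ in a suitable $C^k$ norm.
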